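# Separable Monotone $k$-Submodular Maximization Under Individual Knapsack Constraints: An Optimal One-Pass Ratio and Hardness Below $1-1/\mathrm e$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $k$-submodular maximization under individual knapsack constraints (kSMIK) when the objective is monotone and separable across the $k$ types. This case includes product revenue maximization and is the submodular welfare problem with budgets. We give a randomized one-pass algorithm with expected ratio $1/2-\epsilon$ for every $k$, running in polynomial time for fixed $\epsilon$. During the pass it stores $B(D/\epsilon)^{O(\epsilon^{-5})}\log^2(2BW)$ elements. Here costs are at least 1, $B$ is the total budget, $D$ is the number of distinct costs, and nonzero singleton values lie in a known range $[1,W]$. By a known lower bound, the ratio is optimal among one-pass algorithms whose memory is independent of the stream length. Offline, we obtain the ratio $0.508$ in polynomial time for arbitrary costs. We also prove that the ratio $1-1/\mathrm e-\delta$ is NP-hard to achieve for some constant $\delta>0$, even for weighted coverage functions and three distinct costs. Thus budgets make submodular welfare strictly harder.

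*Keywords:* Approximation algorithms; streaming algorithms; $k$-submodular maximization; individual knapsack constraint; submodular welfare.

## 1. Introduction

Many allocation tasks select elements and give each one of $k$ types, with a separate budget for every type. Tran *et al.* (2025) formulated this as the kSMIK problem. Given a ground set $V$ of $n$ elements, costs $c(e)>0$ and budgets $B_1,\dots,B_k$, the task is to find disjoint sets $\mathbf s=(S_1,\dots,S_k)$ with $c(S_i)\le B_i$ that maximize a $k$-submodular function $f(\mathbf s)$. They proposed a two-pass algorithm with ratio $(1-\epsilon)/(2(k+1))$ for monotone $f$ and asked for better ratios.

We consider **separable kSMIK**, in which

$$f(\mathbf s)=\sum_{i=1}^k f_i(S_i)\tag{1}$$

for monotone submodular functions $f_i$, and $k$ is part of the input. Two applications have this form.

***k*-type product revenue maximization.** In the model of Tran *et al.* (2025), giving product $i$ to the customers in $S_i$ earns $f_i(S_i)=\sum_u(\sum_{v\in S_i}w_{uv})^{\alpha_{u,i}}$, where $w_{uv}\ge0$ and $0<\alpha_{u,i}<1$.

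**Budgeted welfare maximization.** The types are agents with submodular valuations and spending limits. Without budgets, this is submodular welfare. With one agent, it is submodular knapsack. With additive valuations, it is a generalized assignment problem.

Each of these three special cases has a $(1-1/\mathrm e)$-approximation. For one knapsack, the best one-pass ratio is $1/2$. We ask whether these ratios survive when many budgets compete for the same elements. The one-pass ratio does, and the offline ratio does not.

### 1.1. *Our contribution*

- **Streaming algorithm (Theorem 2).** Suppose costs are at least 1 and nonzero singleton values lie in a known range $[1,W]$. We achieve the optimal one-pass ratio $1/2-\epsilon$ for separable kSMIK with any $k$, in polynomial time for fixed $\epsilon$. All budgets are respected, and a single element may fill a budget. Up to logarithmic factors, the memory is polynomial in $B=\sum_iB_i$ for integer costs, and linear in $B$ when the number of distinct costs is bounded.
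- **Offline algorithm (Theorem 1).** We give a randomized polynomial-time $0.508$-approximation for separable kSMIK with arbitrary costs. We know of no earlier algorithm that reaches $1/2$ for arbitrary $k$ and costs.
- **Hardness (Theorem 3).** For some constant $\delta>0$, approximating separable kSMIK within $1-1/\mathrm e-\delta$ is NP-hard. Fairstein *et al.* (2020) conjectured a $(1-1/\mathrm e)$-approximation for submodular generalized assignment. Unless P = NP, this fails already for separable objectives and type-independent costs.

Our algorithms require monotonicity and separability. Their polynomial running times have very large exponents, so the results are theoretical and we report no experiments.

### 1.2. *Organization*

Section 2 reviews earlier work and Sec. 3 fixes notation. Section 4 develops the two algorithms. Section 5 proves the hardness result, and Sec. 6 concludes.

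## 2. Related Work

***k*-submodular maximization.** Ohsaka and Yoshida (2015) obtained the ratio $1/3$ for monotone objectives under individual size constraints. The ratio $1/2-\epsilon$ is known for a constant number of knapsack constraints (Zhou *et al.*, 2025; Chen *et al.*, 2026).

**Welfare and assignment.** The three $(1-1/\mathrm e)$-approximations mentioned above are due to Vondrák (2008), Sviridenko (2004) and Fleischer *et al.* (2011). Khot *et al.* (2008) showed that $1-1/\mathrm e$ is optimal for submodular welfare. Fairstein *et al.* (2020) reached $1-1/\mathrm e-\epsilon$ for multiple knapsacks when the objective depends only on the union of the packed sets. Klimm and Knaack (2026) gave constant competitive ratios for budgeted welfare in the random-order model.

**Streaming algorithms.** For individual size constraints, Ene and Nguyen (2022) and Spaeh *et al.* (2025) gave one-pass ratios from $1/4$ up to $0.3178$. The latter work also treats individual knapsacks with small costs. For one cardinality constraint, $1/2-\epsilon$ is achievable (Badanidiyuru *et al.*, 2014) and optimal (Feldman *et al.*, 2023). Hajiaghayi *et al.* (2026) achieved $1/2-\epsilon$ for one knapsack, with memory linear in the largest solution size. For $k=1$, their memory bound is better than ours.

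**Techniques.** Our relaxation strengthens the extension $f^*$ of Călinescu *et al.* (2007), and Lemma 2 refines their Poisson-clock argument. We use the round-or-cut method of Carr *et al.* (2000), enumeration as in Kulik *et al.* (2013), and alteration as in Bansal *et al.* (2012). Our streaming algorithm combines thresholds with branching on guessed gains (Huang *et al.*, 2022) and with disjoint copies of a solution (Alaluf *et al.*, 2022). The cyclic shifts in Sec. 5 follow Feige and Vondrák (2010).

## 3. Preliminaries

**Notations.** We write $[k]=\{1,\dots,k\}$ and $g(X\mid Y)=g(X\cup Y)-g(Y)$. The optimal value is $\mathsf{opt}$. Throughout Secs. 3 and 4, $r\ge3$ is an integer and $h=4r^3$.

**The objective function.** Each $f_i$ is monotone and submodular, has $f_i(\emptyset)=0$, and is given by a value oracle. Then (1) is monotone and submodular in every orthant, so it is $k$-submodular (Ward and Živný, 2016). All numbers are rational, and running times are polynomial in their length.

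Fix such a function $g$ and an ordered set $O$. The *share* $s(e)$ of $e\in O$ is its marginal gain with respect to its predecessors. By submodularity,

$$s(O)=g(O),\qquad s(Q)\le g(Q)\quad\text{for all }Q\subseteq O.\tag{2}$$

**Streaming algorithm.** Elements arrive once, in an adversarial order. The algorithm may query sets of elements that it holds. In this model we assume that costs and budgets are at least 1, and that every nonzero value $f_i(\{e\})$ lies in a known range $[1,W]$. Let $D$ be the number of distinct costs.

The next lemma splits a solution into a few large elements and many small ones, and frees some budget.

**Lemma 1.** *For every set $O$ there are disjoint sets $A,Z\subseteq O$ and a number $\theta\ge0$ such that:*

- $|A|\le(r-1)h$ *and* $g(A\cup Z)\ge(1-1/r)g(O)$;
- $c(e)\le\theta$ *for all* $e\in Z$, *and* $c(Z)\le rh\theta$;
- $c(A)+c(Z)+h\theta=c(O)$.

**Proof.** Sort $O$ by nonincreasing cost and cut it into consecutive groups of $h$ elements, the last possibly shorter. Color the groups cyclically with $r$ colors. Some color class $X$, possibly empty, has $s(X)\le g(O)/r$.

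Let $A$ consist of the elements before the first group of $X$, with $A=O$ if $X$ is empty. Put $Z=O\setminus(A\cup X)$ and $\theta=c(X)/h$. The first claim follows from (2), and the third is immediate. Every group in $Z$ is preceded, within $r-1$ positions, by a full group of $X$ whose elements are at least as costly. This gives the second claim. □

## 4. Proposed Algorithms

We first give an offline algorithm in which each type may also choose a private set from a list. We then show how to build suitable lists in one pass.

### 4.1. *Offline algorithm with private lists* (List)

List receives a public set $P$ and, for each type $i$, a nonempty list $\mathcal T_i$ of sets of cost at most $B_i$. All listed sets are disjoint from $P$, and members of different lists are disjoint. Let $\alpha=0.5087$ and

$$\Gamma=\max\sum_{i=1}^k\big[f_i(T_i)+\alpha f_i(O_i\mid T_i)\big].$$

The maximum is over $T_i\in\mathcal T_i$ and disjoint sets $O_i\subseteq P$ with $c(T_i)+c(O_i)\le B_i$. If every list is $\{\emptyset\}$ and $P=V$, then $\Gamma=\alpha\,\mathsf{opt}$. We assume $P\ne\emptyset$ and $\Gamma>0$, since otherwise the task is trivial.

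A *scenario* of type $i$ is a triple $\sigma=(i,T,A)$ with $T\in\mathcal T_i$, $A\subseteq P$, $|A|\le rh$ and $b_\sigma:=B_i-c(T)-c(A)\ge0$. Define

$$g_\sigma=f_i(\cdot\mid T),\qquad V_\sigma=\{e\in P\setminus A:\ c(e)\le b_\sigma/h\}.$$

Our linear program has nonnegative variables $z_\sigma$, and $y_{\sigma e},w_{\sigma e}$ for $e\in A\cup V_\sigma$. Its objective is $\sum_\sigma z_\sigma f_i(T)+\alpha\sum_{\sigma,e}w_{\sigma e}$. Its constraints are

$$\sum_{\sigma\text{ of type }i}z_\sigma=1,\qquad \sum_\sigma y_{\sigma e}\le1,\qquad y_{\sigma e}\le z_\sigma,\qquad w_{\sigma e}\le y_{\sigma e}\,g_\sigma(\{e\}),\tag{3}$$

$$\sum_{e\in V_\sigma}c(e)y_{\sigma e}\le\frac r{r+1}\,b_\sigma z_\sigma,\tag{4}$$

$$\sum_{e\in Q}w_{\sigma e}\le z_\sigma g_\sigma(R)+\sum_{e\in Q}y_{\sigma e}\,g_\sigma(e\mid R)\qquad\text{for all }Q,R\subseteq A\cup V_\sigma.\tag{5}$$

The variable $w_{\sigma e}$ represents the share of $e$. Requiring (5) for every $Q$ lets us account for the loss on each element separately.

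For $x\in(0,1]$, let $\psi(x,U)=x\,(1-(1-U)^{1/x})$, which is concave in $U$. A point satisfying (3) and (4) is rounded as follows.

- **(R1)** Each type $i$ independently draws a scenario $\sigma$ with probability $z_\sigma$. It sets $x_{ie}=y_{\sigma e}/z_\sigma$ and $\omega_{ie}=w_{\sigma e}/y_{\sigma e}$. Pairs with $y_{\sigma e}=0$ are ignored.
- **(R2)** For each $e$, choose $U_{ie}\in[0,x_{ie}]$ with $\sum_iU_{ie}\le1$ to maximize $\sum_i\omega_{ie}\psi(x_{ie},U_{ie})$.
- **(R3)** Independently for each $e$, put $e$ in at most one set, choosing $S_i$ with probability $U_{ie}$.
- **(R4)** If $c(S_i\cap V_\sigma)>b_\sigma$, replace $S_i$ by $\emptyset$. Type $i$ receives $T\cup S_i$.

The result is always feasible. We need three lemmas to bound its value. For a vector $U$, let $G(U)$ be the expected value of $g$ on a set that contains each $e$ independently with probability $U_e$.

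**Lemma 2.** *Let $x_e\in(0,1]$ and $U_e\in[0,1]$. Draw $p$ uniformly from $(0,1]$ and let $Q=\{e:1-U_e<p^{x_e}\}$. Let $R$ contain each $e\in Q$ independently with probability $1-(1-U_e)p^{-x_e}$. Then $\Pr[e\in Q]=\psi(x_e,U_e)/x_e$, and*

$$G(U)=\mathbb E\Big[g(R)+\sum_{e\in Q}x_e\,g(e\mid R)\Big].$$

**Proof.** The first claim holds by definition. Let $u_e(p)=\max\{0,1-(1-U_e)p^{-x_e}\}$ and $\phi(p)=G(u(p))$. The function $\phi$ is bounded, continuous and piecewise smooth, and $\phi(1)=G(U)$.

For $e\in Q$ we have $pu_e'=x_e(1-u_e)$. We also have $(1-u_e)\,\partial_eG(u)=\mathbb E[g(e\mid R)\mid p]$. Hence

$$(p\phi(p))'=\mathbb E\Big[g(R)+\sum_{e\in Q}x_e\,g(e\mid R)\ \Big|\ p\Big].$$

Integrating over $(0,1]$ completes the proof. □

The next lemma bounds the loss caused by competition for one element.

**Lemma 3.** *Let $(x_i,\omega_i)\in[0,1]\times\mathbb R_+$ be independent, finitely supported random pairs with $\sum_i\mathbb E[x_i]\le1$. The expected maximum in* (R2) *is at least $\alpha\sum_i\mathbb E[\omega_ix_i]$.*

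**Proof.** Put $\chi_x(t)=(1-xt)^{1/x-1}$ for $t\in[0,1]$. This function is nonincreasing, and $\psi(x,x\rho)=x\int_0^\rho\chi_x(t)\,dt$.

For a price $p>0$, let $\rho_i$ be the length of the interval $\{t\in[0,1]:\omega_i\chi_{x_i}(t)>p\}$. Let $Y_p=\sum_ix_i\rho_i$ be the total demand. Step (R2) is a fractional knapsack problem of capacity 1, solved by serving the highest marginal values first. Its maximum is therefore $\int_0^\infty\min\{1,Y_p\}\,dp$.

Fix $p$ and write $Y=Y_p$ and $\mu=\mathbb E[Y]$. We give two lower bounds on $\mathbb E\min\{1,Y\}$. Both apply Jensen's inequality with the weights $x_i$, whose total expectation is at most 1, to a function that vanishes at 0.

First, let $m=\min\{\mu,1/4\}$. Then $(Y-1)_+\le(Y-m-3/4)_+\le(Y-m)^2/3$. By independence,

$$\mathbb E(Y-m)^2=\operatorname{Var}Y+(\mu-\tfrac14)_+^2\le\sum_i\mathbb E\big[x_i^2\rho_i^2+x_i(\rho_i-\tfrac14)_+^2\big].$$

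It follows that

$$\mathbb E\min\{1,Y\}\ge\sum_i\mathbb E\Big[x_i\Big(\rho_i-\frac{x_i\rho_i^2+(\rho_i-\frac14)_+^2}3\Big)\Big].\tag{6}$$

Second, $\min\{1,Y\}\ge1-\prod_i(1-x_i\rho_i)$. Independence gives

$$\mathbb E\min\{1,Y\}\ge1-\mathrm e^{-\mu}\ge\sum_i\mathbb E\big[x_i(1-\mathrm e^{-\rho_i})\big].\tag{7}$$

Adding $3/4$ of (6) to $1/4$ of (7) yields

$$\mathbb E\min\{1,Y\}\ge\sum_i\mathbb E\Big[x_i\int_0^{\rho_i}\Big(1-\frac{(1+x_i)t}2+\pi(t)\Big)dt\Big],\qquad \pi(t)=\frac{\min\{t,\frac14\}}2-\frac{1-\mathrm e^{-t}}4.$$

Now integrate over $p$. It remains to prove, for every $x\in(0,1]$, that

$$\int_0^1\chi_x(t)\Big(1-\frac{(1+x)t}2\Big)dt+\int_0^1\chi_x(t)\pi(t)\,dt\ge\alpha.$$

The first integrand has antiderivative $-\frac12(1-t)(1-xt)^{1/x}$, so the first integral equals $1/2$.

The function $\pi$ is nonnegative up to $\ln2$ and nonpositive afterwards. Moreover, $\ln(1-a)\ge-a/(1-a)$ implies $\chi_x(t)\ge\mathrm e^{-t}$. Since $\chi_x$ is nonincreasing, the second integral is at least

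$$\chi_x(\ln2)\int_0^1\pi(t)\,dt\ge\frac12\Big(\frac7{64}-\frac1{4\mathrm e}\Big)>0.0087.\qquad\square$$

**Lemma 4.** *Condition on the scenarios and on $U$. After* (R4), *each type satisfies $\mathbb E[g_\sigma(S_i)]\ge(1-1/r)G_\sigma(U_i)$.*

**Proof.** Let $S$ be the set produced by (R3). If $b_\sigma=0$, then $V_\sigma=\emptyset$ and nothing is discarded, so assume $b_\sigma>0$.

Fix $e$. By (4), the cost of $(S\setminus\{e\})\cap V_\sigma$ has mean at most $b_\sigma r/(r+1)$ and variance at most $b_\sigma^2/h$. Given $e\in S$, a discard requires this cost to exceed its mean by more than $b_\sigma/(r+1)-b_\sigma/h\ge b_\sigma/(2r)$. By Chebyshev's inequality, this has probability at most $4r^2/h=1/r$.

Write $g_\sigma(S)$ as a sum of shares in a fixed order. Given $e\in S$, both the share of $e$ and the indicator of no discard are nonincreasing in the other elements. By the Harris inequality, they are nonnegatively correlated. Summing over $e$ proves the claim. □

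We cannot separate (5) exactly. It is enough to check the inequalities that the rounding uses. A *trial* performs (R1) and (R2), samples $(Q,R)$ for each type as in Lemma 2, and checks the corresponding inequality (5).

The routine Test first checks (3), (4) and the target value of the objective. It then runs polynomially many trials. It returns a violated inequality if it finds one, and accepts otherwise.

Let $\Gamma_0$ be the largest of the numbers $f_i(T)$ and $\alpha f_i(e\mid T)$, over $T\in\mathcal T_i$ and $e\in P$ with $c(T)+c(e)\le B_i$ in the latter case. Then $\Gamma_0\le\Gamma\le(|P|+k)\Gamma_0$.

**Algorithm 1.** List.

1. For each $\Theta$ in a geometric grid of ratio $1-1/r$ covering $[\Gamma_0/4,(|P|+k)\Gamma_0]$:
   - Run the ellipsoid method on (3)–(5), requiring objective at least $\Theta$ and separating by Test.
   - If Test accepts a point, round it by (R1)–(R4).
2. Return the best solution found, or the empty solution if there is none.

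**Theorem 1.** *For fixed $r$,* List *runs in polynomial time and returns a feasible solution of expected value at least $(1-5/r)\Gamma$. In particular, separable kSMIK has a randomized polynomial-time $0.508$-approximation for arbitrary $k$ and costs.*

**Proof.** Take sets $T_i,O_i$ attaining $\Gamma$, and apply Lemma 1 to $O_i$ and $f_i(\cdot\mid T_i)$. For $\sigma=(i,T_i,A)$, we have $c(Z)+h\theta\le b_\sigma$. Hence $Z\subseteq V_\sigma$ and $c(Z)\le b_\sigma r/(r+1)$.

Set $z_\sigma=1$, let $y_\sigma$ be the indicator of $A\cup Z$, and let $w_\sigma$ be the shares in $A\cup Z$. Inequality (5) follows from (2) and submodularity. Thus the program has a feasible point of value at least $(1-1/r)\Gamma$.

Consider a grid value $\Theta$ between $(1-1/r)^2\Gamma$ and $(1-1/r)\Gamma$. Every inequality returned by Test is valid for a nonempty rational polytope and has polynomial encoding length. The ellipsoid method therefore reaches an accepted point in polynomially many steps (Grötschel *et al.*, 1988).

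Call a point *good* if one trial finds a violation with probability at most $1/(2|P|kr)$. With polynomially many trials per step, a union bound shows that the accepted point is good with probability at least $1-1/r$.

Fix a good point. In a trial, define

$$\xi_i=\sum_{e\in Q}\omega_{ie}x_{ie}-g_\sigma(R)-\sum_{e\in Q}x_{ie}\,g_\sigma(e\mid R).$$

This is positive only when (5) is violated. By (3), it is at most $\sum_eg_\sigma(\{e\})\le2|P|\Gamma$. Hence $\sum_i\mathbb E[\xi_i]\le\Gamma/r$. Lemmas 2 and 3 give

$$\sum_i\mathbb E[G_\sigma(U_i)]=\sum_{i,e}\mathbb E[\omega_{ie}\psi(x_{ie},U_{ie})]-\sum_i\mathbb E[\xi_i]\ge\alpha\sum_{\sigma,e}w_{\sigma e}-\frac\Gamma r.$$

By Lemma 4, the rounded solution has expected value at least $(1-1/r)(\Theta-\Gamma/r)$. Overall we obtain at least $(1-1/r)^2(1-3/r)\Gamma>(1-5/r)\Gamma$.

There are polynomially many scenarios. The concave programs in (R2) and the sampling probabilities can be computed with exponentially small error, which the strict inequality absorbs. For the last claim, take all lists equal to $\{\emptyset\}$, $P=V$ and $r=4000$. □

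### 4.2. SepStr: *The main streaming algorithm*

A *sketch* for type $i$ processes the elements offered to it. Write $g=f_i$. The sketch keeps one tree for each pair of powers of two $M\in[1,2B_iW]$ and $v\in[1,B_i]$. In that tree, let $\eta=M/(r^2h)$.

Nodes are sets, and the root is $\emptyset$. Each node $N$ of depth less than $2r^2h$ applies all the following rules, separately, to the elements offered after its creation.

- **Single rule $(\gamma,t)$**, for a cost $\gamma$ and $t\in\{0,\dots,r^2h\}$. The first element with $c(e)=\gamma$ and $g(e\mid N)\ge t\eta$ creates the child $N\cup\{e\}$.
- **Block rule $j$**, for $j\in[h]$. Starting from $Y=\emptyset$, add $e$ to $Y$ whenever $c(e)\le v$ and $g(e\mid N\cup Y)\ge j\eta\,c(e)/v$. As soon as $g(Y\mid N)\ge\eta$, create the child $N\cup Y$ and stop the rule.

The sketch *accepts* and stores an element if some rule uses it. Otherwise it *rejects* the element. A block costs less than $2v$, because before its last element it has gain below $\eta$ and density at least $\eta/v$.

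The next lemma says that some node can replace any feasible set of rejected elements. It bounds the *remaining* value $g(O\mid T)$, which is what allows us to combine $T$ with contested elements later.

**Lemma 5.** *Let $O$ be a set of elements rejected by the sketch, with $c(O)\le B_i$. Some node $T$ satisfies*

$$c(T)\le c(O),\qquad g(O\mid T)\le g(T)+\frac{14}r\,g(O).$$

**Proof.** If $g(O)=0$, take the root. Otherwise apply Lemma 1 to obtain $A,Z,\theta$. Use the tree with $g(O)\le M<2g(O)$ and $\theta\le v<2\theta$. If $Z=\emptyset$, take $v=1$ instead.

Scan $A\cup Z$ in arrival order and group consecutive elements of $Z$ into *phases*. A phase ends when its cost reaches $v$, when the next element belongs to $A$, or when no element remains. Each phase costs less than $2v$. There are at most $rh+|A|+1\le2rh$ phases.

We walk down the tree while processing the phases and the elements of $A$ in order. We maintain the invariant that the current node $N$ was created before the next unprocessed element arrived. We also keep a counter $\ell\ge0$, initially zero, and the potential $\Phi=\eta\ell^2/2$. The counter records how far our spending is ahead of $Z$, and it determines the threshold. The walk stops early if $g(N)\ge M$.

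*An element $o\in A$.* Consider the single rule $(c(o),\lfloor g(o\mid N)/\eta\rfloor)$. The element $o$ qualifies for this rule but was rejected, so the rule created its child before $o$ arrived. Move to that child. The cost increases by $c(o)$, and

$$g(o\mid N)\le(\text{gain of this move})+\eta.\tag{8}$$

*A phase $X$.* Consider the block rule $j=\lceil\ell\rceil+1$ at the current node. If it creates its child before the last element of $X$ arrives, move to that child. If the block costs $av$, increase $\ell$ by $a$, and repeat with the new value of $j$. Since $a\le2$, the increase of $\Phi$ in this move is

$$\eta a(\ell+a/2)\le\eta aj\le\text{gain of this move}.\tag{9}$$

Suppose the repetition ends at a node $N$, with index $j$ and an unfinished block $Y$ at the end of the phase. Every $o\in X$ was rejected by one of the block rules just considered. That rule had index at most $j$, and its current set was contained in $N\cup Y$. Hence $g(o\mid N\cup Y)\le j\eta\,c(o)/v$. Writing $c(X)=av$, we obtain

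$$g(X\mid N)\le g(Y\mid N)+j\eta a\le\eta+\eta a(\ell+2).$$

Now replace $\ell$ by $(\ell-a)_+$. This decreases $\Phi$ by at least $\eta(\ell a-a^2/2)\ge\eta a(\ell-1)$. Therefore

$$g(X\mid N)\le(\text{decrease of }\Phi)+\eta+3\eta a.\tag{10}$$

*The walk stays in the tree.* Each block gains at least $\eta$, so the walk uses at most $r^2h$ blocks and $|A|$ single moves. By (9), $\Phi\le g(N)$ always holds. A block is considered only when $g(N)<M$, and then $\ell<r\sqrt{2h}$. Thus, at all times,

$$\ell<r\sqrt{2h}+2\le h/2.$$

In particular, every index $j$ used is at most $h$.

*Cost.* Let $T$ be the last node. The blocks cost at most $c(Z)+v\ell$ in total. If $Z\neq\emptyset$, then $v\ell\le h\theta$, and otherwise there are no blocks. Lemma 1 gives $c(T)\le c(O)$.

*Value.* If the walk stopped early, then $g(T)\ge M\ge g(O\mid T)$. Otherwise, sum (8) and (10). By (9), the total decrease of $\Phi$ is at most the total gain of the blocks. Submodularity gives

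$$g(A\cup Z\mid T)\le g(T)+\eta\big(|A|+2rh+3c(Z)/v\big)\le g(T)+6M/r.$$

Finally, $g(O\mid A\cup Z)\le M/r$ and $M<2g(O)$. □

**Algorithm 2.** SepStr.

1. Set $r=\lceil10/\epsilon\rceil$. Create a sketch $(i,q)$ for each $i\in[k]$ and $q\in[r]$.
2. When $e$ arrives, offer it in a fixed order to the sketches $(i,q)$ with $c(e)\le B_i$. Stop at the first sketch that accepts it.
3. After the pass, choose $q\in[r]$ uniformly at random.
4. Let $\mathcal T_i$ consist of the nodes of sketch $(i,q)$ that cost at most $B_i$. Let $P$ consist of the elements stored by sketches whose second index is not $q$.
5. Return the output of List.

**Theorem 2.** *Fix $\epsilon\in(0,1/2)$. Consider separable kSMIK with costs at least 1, with $D$ distinct costs, and with nonzero singleton values in a known range $[1,W]$.* SepStr *makes one pass, runs in polynomial time, and returns a feasible solution of expected value at least $(1/2-\epsilon)\mathsf{opt}$. During the pass it stores*

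$$B\,(D/\epsilon)^{O(\epsilon^{-5})}\log^2(2BW)$$

*elements and numbers. The computation after the pass takes time and space polynomial in this quantity.*

**Proof.** A tree has depth $O(r^5)$ and $O(Dr^5)$ rules per node. Each rule holds at most $2B_i$ elements, and a sketch has $O(\log^2(2BW))$ trees. Summing over the $rk$ sketches gives the memory bound. Since $D\le n$, the running time is polynomial.

Each element is stored by at most one sketch, so the input to List is valid. Let $(O_1,\dots,O_k)$ be optimal. Let $L_i$ consist of the elements of $O_i$ that no sketch stores. Every sketch of type $i$ rejected all of them.

Fix $q$, and let $\Pi_q$ be the set stored by the sketches with second index $q$. Put $O_i'=O_i\setminus(L_i\cup\Pi_q)\subseteq P$. Lemma 5, applied to $L_i$, gives a node $T_i\in\mathcal T_i$ with $c(T_i)+c(O_i')\le B_i$ and

$$\begin{aligned}2f_i(T_i)+f_i(O_i'\mid T_i)&\ge f_i(T_i)+f_i(L_i\mid T_i)+f_i(O_i'\mid T_i)-\tfrac{14}rf_i(O_i)\\&\ge f_i(O_i\setminus\Pi_q)-\tfrac{14}rf_i(O_i).\end{aligned}$$

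The sets $\Pi_q$ are disjoint. By (2), the average of $f_i(O_i\setminus\Pi_q)$ over $q$ is at least $(1-1/r)f_i(O_i)$.

Since $\alpha\ge1/2$, we get $\mathbb E[\Gamma]\ge\frac12(1-15/r)\mathsf{opt}$. By Theorem 1, the expected output is at least $(1/2-10/r)\mathsf{opt}$. □

For integer costs, we may discard elements that cost more than $B$, so $D\le B$. The dependence on $D$ can also be removed in two common settings.

**Corollary 1.** *Under the other assumptions of Theorem 2, and for fixed $\epsilon$, storing $B\cdot\mathrm{polylog}(2BW)$ elements during the pass suffices for each of the following:*

- *ratio $1/2-\epsilon$, if each budget may be exceeded by a factor $1+\epsilon$;*
- *ratio $1/2-3\epsilon$ with exact budgets, if $c(e)\le\epsilon B_i$ for all $e$ and $i$.*

**Proof.** Discard elements that cost more than $B$ and round the other costs up to powers of $1+\epsilon$. Then $D=O(\log(2B)/\epsilon)$. For the first claim, use the budgets $(1+\epsilon)B_i$.

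For the second, keep the original budgets. Sort $O_i$ by decreasing share per rounded cost and retain the longest prefix that fits. It has at least a fraction $(1-2\epsilon)/(1+\epsilon)\ge1-3\epsilon$ of the total share. □

**Optimality.** For every $\epsilon>0$ and sufficiently large $B$, a one-pass $(1/2+\epsilon)$-approximation under a cardinality constraint $B$ needs $\Omega(\epsilon n/B^3)$ memory (Feldman *et al.*, 2023). This is the case of one type with unit costs, so the ratio in Theorem 2 is optimal.

Separability is also essential to the near-linear memory bound. Given a monotone submodular $g$ and parts $P_1,\dots,P_k$, the objective $g(\bigcup_i(S_i\cap P_i))$ with unit costs and budgets encodes a partition matroid. For such instances, no one-pass algorithm with $k\,\mathrm{polylog}(n)$ bits beats $0.3178\ldots$ by a constant (Hajiaghayi *et al.*, 2026, Theorem 1.1).

## 5. Hardness of Approximation

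The reduction has two parts. In the first, the achievable ratio is almost exactly $1-1/\mathrm e$, so any wasted element is an unrecoverable loss. The second consists of large prizes. Collecting prizes without causing waste amounts to finding an independent set.

We use two known reductions from satisfiability.

**Fact 1** (Feige, 1998; see Feige and Vondrák, 2010, and Kapralov *et al.*, 2013). *For every $\zeta>0$ there are an integer $m$ and a polynomial-time reduction that maps a formula to an integer $K$ and a system of $mK$ sets, with the following properties. If the formula is satisfiable, some $K$ sets cover the universe. Otherwise, for every $t\ge0$, any $tK$ sets cover at most a fraction $1-\mathrm e^{-t}+\zeta$ of it.*

The cited form bounds the fraction by $1-(1-1/K)^{tK}+\zeta$ for $t$ up to any fixed constant. Taking that constant and $K$ large, and adjusting $\zeta$, gives the form above.

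The tangent to $1-\mathrm e^{-t}$ at $t=1$ shows that, in the unsatisfiable case, the fraction $\operatorname{cov}(J)$ covered by a collection $J$ satisfies

$$K\operatorname{cov}(J)\le K\Big(1-\frac2{\mathrm e}+\zeta\Big)+\frac{|J|}{\mathrm e}.\tag{11}$$

**Fact 2** (Alon *et al.*, 1995). *There are a constant $d$ and a polynomial-time reduction that maps a formula to an integer $s$ and a graph of maximum degree at most $d$, with the following properties. If the formula is satisfiable, the graph has an independent set of size $s$. Otherwise, every independent set has size at most $s/2$.*

Every such graph has an independent set containing a $1/(d+1)$ fraction of its vertices. We may raise $s$ to that size, so the edge set $E$ satisfies $|E|\le\kappa s$, where $\kappa=d(d+1)/2$.

**Theorem 3.** *There is a constant $\delta>0$ such that approximating separable kSMIK within $1-1/\mathrm e-\delta$ is NP-hard when $k$ is part of the input. This holds for explicit weighted coverage functions $f_i$, three distinct costs, and polynomially bounded integer costs and budgets.*

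**Proof.** Apply Fact 2 once and Fact 1 twice, all to the same formula.

- The first set system uses $\zeta=1/(200\kappa)$. It has $N=mK$ sets, indexed by $[N]$, and coverage function $\operatorname{cov}$.
- The second uses $\zeta'=\zeta/m$. It has cover size $K'$, has $N'$ sets indexed by $\mathbb Z_{N'}$, and has coverage function $\operatorname{cov}'$.

Put $L=KK'N'$.

*Elements.* Each edge has a *cheap pool* and an *expensive pool*. Each pool is a copy of $[N]\times[K']\times\mathbb Z_{N'}$ and thus has $mL$ elements. Cheap elements cost 1, and expensive elements cost $C=dL+1$. Each vertex also has a *prize* of cost $dLC$.

*Vertex types.* For a fixed edge, define

$$H(S)=K\sum_{b,j}\operatorname{cov}\big(\{a:\ S\text{ contains }(a,b,j)\text{ from either pool of the edge}\}\big).$$

Each vertex is a type with budget $dLC+dL$. Its objective is the sum of $H$ over its incident edges, plus $L/3$ if it holds its own prize. A vertex that holds its prize cannot afford any expensive element.

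*Filler types.* Each pool has $N-K$ *fillers* for every shift $t\in\mathbb Z_{N'}$. Such a filler has objective

$$K'\operatorname{cov}'\big(\{j+t:\ S\text{ contains some }(a,b,j)\text{ from this pool}\}\big).$$

Its budget pays for exactly $K'$ elements of its pool. Together, the fillers of a pool can hold at most $(N-K)N'K'=(m-1)L$ of its elements.

The instance has polynomial size. Let $\Theta=L(2m|E|+s/3)$.

**Case 1: the formula is satisfiable.** Let $J$ and $J'$ be covers of sizes $K$ and $K'$. In each pool, call the $L$ elements with $a\in J$ the *surplus*. Either surplus of an edge has $H$-value $L$.

A filler with shift $t$ reaches value $K'$ by taking one element with last coordinate $j$ for each $j\in J'-t$. For every $j$, the total demand is $(N-K)K'$. This equals the number of non-surplus elements with last coordinate $j$, so all fillers can be satisfied.

Give the vertices of an independent set of size $s$ their prizes. For each edge, give the expensive surplus to an endpoint outside this set and the cheap surplus to the other endpoint. All budgets hold, and the total value is $\Theta$.

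**Case 2: the formula is unsatisfiable.** Fix a feasible solution. Let $I$ be the set of vertices holding their own prizes, and let $e(I)$ be the number of edges inside $I$. Deleting one endpoint of each such edge leaves an independent set, so $|I|\le s/2+e(I)$.

Fix an edge. Let $X$ count the elements of its pools that are held by an endpoint or by a filler of the same pool. Apply (11) to each term of $H$ for both endpoints, and to each filler. The total value associated with the edge is at most

$$2L\Big(1-\frac2{\mathrm e}+\zeta\Big)+2(m-1)L\Big(1-\frac2{\mathrm e}+\zeta'\Big)+\frac X{\mathrm e}\le2mL\Big(1-\frac2{\mathrm e}\Big)+4\zeta L+\frac X{\mathrm e}.$$

We always have $X\le2mL$. If both endpoints belong to $I$, neither holds an expensive element, and the fillers hold at most $(m-1)L$ of them. In that case $X\le2mL-L$.

Summing over the edges and adding the prizes bounds the value of the solution by

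$$2mL|E|\Big(1-\frac1{\mathrm e}\Big)+4\zeta L|E|-\frac L{\mathrm e}\,e(I)+\frac L3\Big(\frac s2+e(I)\Big).$$

Now $1/3<1/\mathrm e$ and $4\zeta|E|\le s/50$. Also, $\frac16+\frac1{50}<\frac13(1-1/\mathrm e)-\frac1{50}$. The value is therefore less than

$$\Big(1-\frac1{\mathrm e}\Big)\Theta-\frac{Ls}{50}.$$

Since $\Theta\le Ls(2m\kappa+1)$, the theorem follows with $\delta=1/(50(2m\kappa+1))$. □

## 6. Conclusion

For monotone separable kSMIK, the optimal one-pass ratio is $1/2$, regardless of the number of types. It can be approached in polynomial time, with memory independent of $n$ when the number of distinct costs and the range of singleton values are bounded. Offline, the best polynomial-time ratio is at least $0.508$ and, unless NP = RP, strictly below $1-1/\mathrm e$.

Three questions remain open here: the exact offline threshold, whether near-linear memory suffices with arbitrary costs and exact budgets, and the non-monotone case.

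## References

Alaluf, N, A Ene, M Feldman, HL Nguyen and A Suh (2022). An optimal streaming algorithm for submodular maximization with a cardinality constraint. *Mathematics of Operations Research*, 47(4).

Alon, N, U Feige, A Wigderson and D Zuckerman (1995). Derandomized graph products. *Computational Complexity*, 5.

Badanidiyuru, A, B Mirzasoleiman, A Karbasi and A Krause (2014). Streaming submodular maximization: Massive data summarization on the fly. In *Proc. KDD*.

Bansal, N, N Korula, V Nagarajan and A Srinivasan (2012). Solving packing integer programs via randomized rounding with alterations. *Theory of Computing*, 8.

Călinescu, G, C Chekuri, M Pál and J Vondrák (2007). Maximizing a submodular set function subject to a matroid constraint. In *Proc. IPCO*.

Carr, RD, LK Fleischer, VJ Leung and CA Phillips (2000). Strengthening integrality gaps for capacitated network design and covering problems. In *Proc. SODA*.

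Chen, S, S Gao, Z Jiang and W Yang (2026). A combinatorial $(1/2-\varepsilon)$-approximation for $k$-submodular maximization under multiple knapsacks. arXiv:2610.24505.

Ene, A and H Nguyen (2022). Streaming algorithm for monotone $k$-submodular maximization with cardinality constraints. In *Proc. ICML*.

Fairstein, Y, A Kulik, J Naor, D Raz and H Shachnai (2020). An almost optimal approximation algorithm for monotone submodular multiple knapsack. arXiv:2004.12224.

Feige, U (1998). A threshold of $\ln n$ for approximating set cover. *Journal of the ACM*, 45(4).

Feige, U and J Vondrák (2010). The submodular welfare problem with demand queries. *Theory of Computing*, 6.

Feldman, M, A Norouzi-Fard, O Svensson and R Zenklusen (2023). The one-way communication complexity of submodular maximization with applications to streaming and robustness. *Journal of the ACM*, 70(4).

Fleischer, L, MX Goemans, VS Mirrokni and M Sviridenko (2011). Tight approximation algorithms for maximum separable assignment problems. *Mathematics of Operations Research*, 36(3).

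Grötschel, M, L Lovász and A Schrijver (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.

Hajiaghayi, M, D Mittal and M Monemizadeh (2026). Optimal streaming submodular maximization over matroids and knapsacks. arXiv:2612.11684.

Huang, CC, N Kakimura, S Mauras and Y Yoshida (2022). Approximability of monotone submodular function maximization under cardinality and matroid constraints in the streaming model. *SIAM Journal on Discrete Mathematics*, 36(1).

Kapralov, M, I Post and J Vondrák (2013). Online submodular welfare maximization: Greedy is optimal. In *Proc. SODA*.

Khot, S, RJ Lipton, E Markakis and A Mehta (2008). Inapproximability results for combinatorial auctions with submodular utility functions. *Algorithmica*, 52(1).

Klimm, M and M Knaack (2026). Submodular welfare maximization with budget constraints in the random-order model. arXiv:2606.22520.

Kulik, A, H Shachnai and T Tamir (2013). Approximations for monotone and nonmonotone submodular maximization with knapsack constraints. *Mathematics of Operations Research*, 38(4).

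Ohsaka, N and Y Yoshida (2015). Monotone $k$-submodular function maximization with size constraints. In *Proc. NeurIPS*.

Spaeh, FC, A Ene and H Nguyen (2025). Online and streaming algorithms for constrained $k$-submodular maximization. In *Proc. AAAI*.

Sviridenko, M (2004). A note on maximizing a submodular set function subject to a knapsack constraint. *Operations Research Letters*, 32(1).

Tran, TD, CV Pham and DTK Ha (2025). $k$-submodular maximization under individual knapsack constraints: Applications and streaming algorithm. *Asia-Pacific Journal of Operational Research*, 2550035.

Vondrák, J (2008). Optimal approximation for the submodular welfare problem in the value oracle model. In *Proc. STOC*.

Ward, J and S Živný (2016). Maximizing $k$-submodular functions and beyond. *ACM Transactions on Algorithms*, 12(4).

Zhou, H, L Huang and B Wang (2025). Improved approximation algorithms for $k$-submodular maximization via multilinear extension. In *Proc. ICLR*.
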